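\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\tilde{\mathcal L}}
\newcommand{\E}{\mathbb E}

\title{\bf The Minimax Rate of Smooth Convex Distributed Optimization\\
Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal--dual flow of Chakrabarti and Baranwal drives the aggregate objective gap and the squared consensus error to zero at the rate $\mathcal O(t^{-2})$. Its constants depend on the initial primal--dual distance, and not otherwise on the size or spectral gap of the network. We determine how much of this guarantee an iterative method can keep. The consensus rate survives, but the best objective rate after $k$ communication rounds is $\Theta(k^{-4/3})$. This is one case of a general result. For every spectral distribution of the local gradients at the optimum, and for all communication and gradient budgets, we find the minimax error up to absolute constants. The lower bound holds on rings, for randomized algorithms with arbitrary messages. A deterministic gossip method attains it. The known $\mathcal O(k^{-1})$ gap-free rate and $\mathcal O(k^{-2})$ gap-dependent rate are special cases, and every exponent between them occurs.
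\end{abstract}

\section{Introduction}

Many tasks in sensing, control and learning ask $m$ agents to minimize a sum of private convex costs while exchanging messages along the edges of a graph. In consensus form, the task is
\begin{equation}
\min_{X=(x_1,\ldots,x_m)}\ F(X):=\sum_{i=1}^m f_i(x_i)
\qquad\text{s.t.}\quad x_1=\cdots=x_m\in\mathbb R^d .
\label{eq:problem}
\end{equation}

Two kinds of optimal rates are known for smooth costs. The first uses the spectral gap $\underline\lambda$ of the graph Laplacian. After $k$ communication rounds the error is of order $1/(\underline\lambda k^2)$ \cite{li2024}, and this matches lower bounds on paths \cite{scaman,xu}. Such a bound says nothing until $k$ exceeds $\underline\lambda^{-1/2}$, which is of order $m$ on a ring. The second kind replaces the gap by the norm of a Lagrange multiplier and gives an error of order $1/k$ \cite{chen,xu,lanzhou}. It is unimprovable for general linear constraints \cite{ouyang}.

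In continuous time, Chakrabarti and Baranwal \cite{cb} obtain the advantages of both. A conservation law for their primal--dual flow bounds the aggregate gap $|F(X)-f_\star|$ and the squared consensus error by $\mathcal O(t^{-2})$, and the network enters only through the norm of a multiplier. They ask which guarantees survive discretization and give two partial answers. One is an $\Omega(k^{-1})$ lower bound for recursions that step from convex combinations of past iterates. That class excludes momentum, and the hard instance has identical costs, so the bound does not measure the cost of communication. The other is an accelerated method that spends up to $m-1$ rounds per gradient, which brings back the size of the network. The best network-independent rate was left undetermined.

Rates without a gap are well understood for linear problems, such as operator equations under source conditions \cite{nemirovsky} and averaging on graphs of a given spectral dimension \cite{berthier}. We take from these works the idea of describing an instance by a spectral measure. Their arguments treat each eigenvector separately, which is not possible in \eqref{eq:problem} because $\nabla F$ mixes the eigenspaces of the Laplacian. Analyses of decentralized stochastic gradient descent have also used the whole spectrum \cite{vogels,takezawa} or the heterogeneity within neighborhoods \cite{lebars}. They bound the error of one non-accelerated method.

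Let $\nu$ bound the spectral measure of the optimal local gradients $\nabla F(X_\star)$ with respect to the Laplacian. Let $L_f$ be the smoothness constant, and let $R$ bound both the initial distance and $\|\nabla F(X_\star)\|/L_f$. We prove that the minimax aggregate gap after $k$ communication rounds and $N$ gradient evaluations is, up to absolute constants,
\begin{equation}
\frac{L_fR^2}{N^2}
+\inf_{\tau>0}\left\{\frac{L_fR^2}{k^2\tau}
+R\left(\int_{(0,\tau)}\frac{d\nu(\lambda)}{1+k^2\lambda}\right)^{1/2}\right\}.
\label{eq:formula}
\end{equation}
The paper makes three contributions.

\noindent\textbf{1. A barrier for every algorithm.}
No first-order distributed algorithm beats \eqref{eq:formula}, even with randomization, unlimited memory, arbitrary messages and full knowledge of the graph. The proof superposes periodic hard instances of all dyadic wavelengths on one ring.

\noindent\textbf{2. A filtered method that attains the barrier.}
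The method cancels the heterogeneity above the frequency $\tau$ and controls the rest by a penalty. It has one tuning parameter and loses no logarithmic factor. Its squared consensus error is $\mathcal O(R^2/k^2)$.

\noindent\textbf{3. Exact exponents.}
If $\nabla F(X_\star)$ is the $s$th power of the Laplacian applied to a bounded vector, with $s\ge1/2$, the optimal rate is $k^{-4s/(2s+1)}$. The known gap-free theory is the case $s=1/2$. The flow of \cite{cb} is the case $s=1$, where the rate is $k^{-4/3}$. For strongly convex costs we obtain corresponding bounds on the distance of the agents from the minimizer.

\section{Preliminaries}

\noindent\textbf{Notation:}
Let $\cL$ be the weighted graph Laplacian and $\tL:=\cL\otimes I_d$. Write $\|X\|_A^2:=\langle X,AX\rangle$ for $A\succeq0$, so that $\|X\|_{\tL}^2$ is the squared consensus error. Let $x_\star$ minimize $\sum_if_i$, with value $f_\star$, and put
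\[
X_\star:=\mathbf 1_m\otimes x_\star,\qquad g:=\nabla F(X_\star),\qquad
D(X):=F(X)-f_\star-\langle g,X-X_\star\rangle .
\]
Thus $D$ is the Bregman gap used in \cite{cb,xu}. The agents start from $X^0$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Unless stated otherwise, the following assumptions hold.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex and $L_f$-smooth, and $\sum_if_i$ has a minimizer.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph is undirected, connected and constant in time, with weights scaled so that $0\preceq\cL\preceq I$.
\end{assumption}

\begin{assumption}\label{as:radius}
$\|X^0-X_\star\|\le R$ and $\|g\|\le L_fR$.
\end{assumption}

The last assumption only fixes the meaning of $R$. If the initial errors and optimal gradients of the agents are bounded, then $R^2=\mathcal O(m)$, so our bounds on the gap per agent do not depend on $m$. Assumption~\ref{as:smooth} gives
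\begin{equation}
\frac1{2L_f}\|\nabla F(X)-g\|^2\le D(X)\le\frac{L_f}2\|X-X_\star\|^2 .
\label{eq:bregman}
\end{equation}

\begin{definition}
The \emph{heterogeneity profile} $\nu_g$ is the measure that gives each eigenvalue of $\tL$ the squared norm of the projection of $g$ onto its eigenspace. It is carried by $(0,1]$, since $\sum_i\nabla f_i(x_\star)=0$. For a measure $\nu$ on $(0,1]$ of mass at most $L_f^2R^2$, the class $\mathcal P(\nu)$ consists of all instances, of any size and dimension, with $\nu_g((0,\lambda])\le\nu((0,\lambda])$ for every $\lambda$.
\end{definition}

For a given $k$, define
\[
\Xi_\nu(\tau):=\int_{(0,\tau)}\frac{d\nu(\lambda)}{1+k^2\lambda},
\qquad
\Psi_\nu(k):=\inf_{\tau>0}\Big\{\frac{L_fR^2}{k^2\tau}+R\sqrt{\Xi_\nu(\tau)}\Big\},
\]
and abbreviate $\Xi_g:=\Xi_{\nu_g}$. The function $\mathbf 1_{\{\lambda<\tau\}}/(1+k^2\lambda)$ is nonnegative and nonincreasing, so $\Xi_g\le\Xi_\nu$ on $\mathcal P(\nu)$.

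\begin{definition}
For integers $k,N\ge1$, a \emph{$(k,N)$-algorithm} performs at most $k$ communication steps and $N$ gradient steps, in an order fixed in advance. In a communication step, every agent sends arbitrary messages to its neighbors. In a gradient step, every agent $i$ chooses a point and receives the value and gradient of $f_i$ there. Finally, agent $i$ outputs $\hat x_i$, and $\hat X:=(\hat x_1,\ldots,\hat x_m)$. All choices of an agent are measurable functions of what it has seen, of the graph and problem class, and of a shared random seed.

A \emph{gossip method} is a deterministic algorithm that stores a bounded number of vectors, combines them linearly with predetermined coefficients, and communicates by one multiplication with $\tL$ per step.
\end{definition}

We also record the guarantee of the flow in this notation. Let $L_f=1$ and $g=-\tL\Lambda_\star$ with $\|\Lambda_\star\|\le R$. Start the flow of \cite{cb} at time $1$, at rest, from $X^0$ and the zero multiplier. The constants in \cite[Theorem~1]{cb} then satisfy $E_0\le5R^2$ and $\|C_S\|\le5R/2$. Hence, on every network,
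\begin{equation}
|F(X(t))-f_\star|\le\frac{17R^2}{t^2},\qquad \|X(t)\|_{\tL}^2\le\frac{10R^2}{t^2}.
\label{eq:flow}
\end{equation}

\section{A Barrier for Every Distributed Algorithm}
\label{sec:barrier}

As in \cite{arjevani,scaman}, we split a chain function between distant agents. As in \cite{woodworth}, we hide the chain by a random rotation and a flat zone. We add two ingredients. A switch at the end of the chain hides the optimal value itself, and periodic placements on a ring prescribe the heterogeneity profile. Throughout this section, $X^0=0$.

\subsection{Hidden chains}

Fix an even $M\ge4$ and orthonormal vectors $u_1,\ldots,u_{M-1}\in\mathbb R^{d_0}$. Put $z_0:=1$, $z_M:=0$, and $z_a:=\langle u_a,x\rangle$ for $0<a<M$. The \emph{links} of the chain are
\[
\ell_a(x):=\psi(z_{a-1}-z_a)\quad(1\le a\le M),
\qquad \psi(t):=\tfrac12\big(|t|-\tfrac1{2M}\big)_+^2 .
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For $A\subseteq\{1,\ldots,M\}$, let
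\[
h_A(x):=\chi\big(\|x\|/\sqrt M\big)\sum_{a\in A}\ell_a(x)+K\big(\|x\|-\sqrt M\big)_+^2 .
\]

\begin{lemma}\label{lem:convex}
There are absolute constants $K,\beta\ge1$ such that every $h_A$ is nonnegative, convex and $\beta$-smooth.
\end{lemma}

\begin{proof}
The function $\ell:=\sum_{a\in A}\ell_a$ is nonnegative, convex and $4$-smooth, with $\ell(0)\le1/2$ and $\|\nabla\ell(0)\|\le1$. Hence $\ell\le CM$ and $\|\nabla\ell\|\le C\sqrt M$ for $\|x\|\le3\sqrt M$. The gradient and Hessian of the cutoff have norms at most $C/\sqrt M$ and $C/M$. So the first term of $h_A$ is $K$-smooth for an absolute $K\ge1$, and it is convex on the ball of radius $2\sqrt M$. The function $(\|x\|-\sqrt M)_+^2$ is convex and $2$-smooth, and its Hessian is at least $I$ outside that ball. Thus $h_A$ is $3K$-smooth and its Hessian is positive semidefinite almost everywhere.
\end{proof}

A \emph{block} consists of parameters $M,L',R'$ and a set $A_i$ of links for each agent. It gives agent $i$ the convex $L'$-smooth function
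\[
y\mapsto\frac{L'\varrho^2}{\beta}\,h_{A_i}(y/\varrho),\qquad \varrho:=\frac{R'}{\sqrt{mM}} .
\]
We call $x=y/\varrho$ the rescaled variable. Our instances are sums of finitely many blocks on disjoint groups of coordinates, with independent uniformly random frames $(u_a)$. Each instance has two versions. Version $F^1$ is as described, and in version $F^0$ the last link of every block is deleted.

In each block, give agent $i$ a counter $\pi_i$, initially $0$. A gradient step raises $\pi_i$ by one if $\pi_i+1\in A_i$. A communication step replaces $\pi_i$ by the largest counter among $i$ and its neighbors. The counters are deterministic. Call the block \emph{hidden} if they never exceed $M/2-1$.

\begin{lemma}\label{lem:hidden}
Suppose that all blocks are hidden, and that $d_0$ is large enough in terms of $m$, $N$ and the chain lengths. With probability at least $1/2$ over the frames and the seed, the following hold.
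\begin{enumerate}
\item[(i)] The algorithm has the same output $\hat X$ on both versions, and $F^0,F^1$ have the same value and gradient at $\hat X$.
\item[(ii)] In every block, the rescaled output $x$ of every agent satisfies either $\|x\|\ge3\sqrt M$, or $|z_a|<1/(4M)$ for all $M/2\le a<M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a surrogate run in which a query of agent $i$ is answered, in each block, using only its links $a\le\pi_i+1$. Link $M$ is never used, so this run is the same for both versions. By induction on the steps, everything agent $i$ has seen is a function of the seed and of the vectors $u_a$ with $a\le\pi_i$ in each block. Given these, each remaining $u_a$ is uniform on the unit sphere of a subspace of dimension at least $d_0-M$. For every rescaled query or output $x$ of agent $i$ and every $\pi_i<a<M$, Chebyshev's inequality gives
\[
\Pr\Big(\|x\|<3\sqrt M,\ |z_a|\ge\frac1{4M}\Big)\le\frac{144M^3}{d_0-M}.
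\]
There are at most $m(N+1)M$ such events per block. For large $d_0$, with probability at least $1/2$ none occurs. In that case, at every query and output, either the cutoff and its gradient vanish, or all links $a\ge\pi_i+2$ vanish in a neighborhood. The surrogate answers are then the true answers for both versions. By induction, both true runs coincide with the surrogate run, and (i) and (ii) follow.
\end{proof}

\subsection{Periodic blocks on a ring}

Take the ring with $m=2^J\ge4$ agents and edge weights $1/4$. Its Laplacian has eigenvalues $\sin^2(\pi l/m)$, $0\le l<m$. For $1\le j\le J$, set
\begin{equation}
\lambda_j:=4^{1-j},\qquad M_j:=4+2\big\lceil2k\sqrt{\lambda_j}\,\big\rceil,
\qquad\text{so that}\quad M_j^2\le52(1+k^2\lambda_j).
\label{eq:length}
\end{equation}
A \emph{block of scale $j$} has $M=M_j$, and its sets $A_i$ have period $2^j$ along the ring. For $j=1$, the agents alternately hold all odd links and all even links. For $j\ge2$, a period consists of four equal arcs, whose agents hold, in order, the odd links, no links, the even links, and no links.

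\begin{lemma}\label{lem:ring}
A block of scale $j$ is hidden for every $(k,N)$-algorithm. Both versions have a minimizer with $\|X_\star\|\le R'$. Version $0$ has $f_\star=0$ and $g=0$. In version $1$, the measure $\nu_g$ is carried by $[\lambda_j,1]$, and
\[
f_\star\ge\frac{L'R'^2}{32\beta M^2},\qquad
\frac{L'^2R'^2}{16\beta^2M^2}\le\|g\|^2\le\frac{L'^2R'^2}{M^2}.
\]
\end{lemma}

\begin{proof}
Holders of odd and even links are at distance at least $2^{j-2}$. A counter value $a\ge1$ is created only at holders of link $a$. Hence at least $2^{j-2}$ communication steps separate the first appearances of the values $a$ and $a+1$. All counters are therefore at most $1+2k\sqrt{\lambda_j}\le M/2-1$.

Every link is held by the same fraction $\alpha\in\{1/4,1/2\}$ of the agents. Consider the point in the span of the frame given by $z_a=1$ in version $0$, and by $z_a=1-a/M$ in version $1$, for $0<a<M$. Its norm is below $\sqrt M$ and the gradient of the total cost vanishes there. It is therefore a minimizer, with $\|X_\star\|\le R'$.

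In version $0$, all links vanish at this point. In version $1$, each link has value $1/(8M^2)$ and slope $1/(2M)$, and each $u_a$ occurs in one odd and one even link. Thus
\[
f_\star=\frac{\alpha L'R'^2}{8\beta M^2},\qquad
\|g\|^2=\frac{\alpha(M-1)}{2M}\cdot\frac{L'^2R'^2}{\beta^2M^2}.
\]
Finally, $g$ has period $2^j$ and mean zero. It involves only eigenvalues that are at least $\sin^2(\pi/2^j)\ge\lambda_j$.
\end{proof}

We now distribute the available distance and heterogeneity among the scales.

\begin{theorem}\label{thm:lower}
Let $\nu$ have mass at most $L_f^2R^2$, and let $m\ge4k$ be a power of two. For every $(k,N)$-algorithm there is an instance in $\mathcal P(\nu)$ on the ring of $m$ agents such that
\[
\E|F(\hat X)-f_\star|\ge c\Big(\frac{L_fR^2}{N^2}+\Psi_\nu(k)\Big).
\]
The same statement holds for $\E D(\hat X)$.
\end{theorem}

\begin{proof}
It suffices to obtain each of the two terms on some instance. On the event of Lemma~\ref{lem:hidden}, the aggregate gaps of the two versions sum to at least the difference of their optimal values. So for some version and some fixed frames, the expected gap is at least a quarter of this difference.

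For the first term, use one block with $M=2N+2$, $L'=L_f$ and $R'=R$, in which every agent holds every link. The counters are at most $N$, so the block is hidden. The minimizers are those in the proof of Lemma~\ref{lem:ring}, and the optimal values differ by $L_fR^2/(8\beta M^2)$. Both versions have $g=0$, so they lie in $\mathcal P(\nu)$ and satisfy $D=F-f_\star$.

For the second term, assume that $\varepsilon:=\Psi_\nu(k)>0$. Letting $\tau\to\infty$ in the definition of $\Psi_\nu$ shows that $\varepsilon\le L_fR^2$. Now fix $\tau:=2L_fR^2/(k^2\varepsilon)$. Then $k^2\tau\ge2$, and the definition of $\Psi_\nu$ gives $\Xi_\nu(\tau)\ge\varepsilon^2/(4R^2)$.

Partition $(0,1]$ into the bands $I_j:=(\lambda_{j+1},\lambda_j]$ for $j<J$ and $I_J:=(0,\lambda_J]$. Since $k^2\lambda_J\le1$, \eqref{eq:length} gives
\begin{equation}
M_j^2\le208(1+k^2\lambda)\qquad\text{for all }\lambda\in I_j,\ 1\le j\le J .
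\label{eq:band}
\end{equation}
With $\nu_j:=\nu(I_j\cap(0,\tau))$, it follows that
\[
\Sigma:=\sum_j\frac{\nu_j}{M_j^2}\ge\frac{\Xi_\nu(\tau)}{208}\ge\frac{\varepsilon^2}{832R^2}.
\]
For every $j$ with $\nu_j>0$, take a block of scale $j$ with parameters
\[
L_j:=\frac{\varepsilon M_j^2}{624R^2},\qquad R_j^2:=\frac{R^2\nu_j}{M_j^2\Sigma}.
\]

We check that both versions lie in $\mathcal P(\nu)$. Clearly $\sum_jR_j^2=R^2$. If $\nu_j>0$, then $I_j$ meets $(0,\tau)$, so \eqref{eq:band} gives $M_j^2\le312k^2\tau$, that is, $L_j\le L_f$. Let $g_j$ be the part of $g$ in block $j$ of version $1$. By Lemma~\ref{lem:ring},
\[
\|g_j\|^2\le\frac{L_j^2R_j^2}{M_j^2}=\frac{\varepsilon^2\nu_j}{624^2R^2\Sigma}\le\nu_j .
\]
The profiles of the blocks add, and that of block $j$ is carried by $[\lambda_j,1]$. Hence
$\nu_g((0,\lambda])\le\sum_{j:\lambda_j\le\lambda}\nu_j\le\nu((0,\lambda])$.
Version $0$ has $g=0$.

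By construction, $\sum_jL_jR_j^2/M_j^2=\varepsilon/624$. By Lemma~\ref{lem:ring}, the optimal values differ by at least $c\varepsilon$, which proves the bound for the aggregate gap.

For the Bregman gap, work on the event of Lemma~\ref{lem:hidden} and let $v_j$ be the common gradient at $\hat X$ in block $j$. Apply \eqref{eq:bregman} to each block. The Bregman gaps of the two versions sum to at least
\[
\sum_j\frac{\|v_j\|^2+\|v_j-g_j\|^2}{2L_j}
\ge\sum_j\frac{\|g_j\|^2}{4L_j}
\ge\sum_j\frac{L_jR_j^2}{64\beta^2M_j^2}\ge c\varepsilon .
\]
Averaging over the versions and frames completes the proof.
\end{proof}

\section{A Rate-Optimal Filtered Method}
\label{sec:method}

Our method applies Nesterov's recursion to a penalized objective, as in \cite{jakovetic,apm}, and corrects it by a gradient taken at a snapshot, as in \cite{song}. A full correction would require a network average, which is out of reach when $k$ is below the diameter. We therefore pass the correction through a high-pass filter. The filter is designed so that the penalty absorbs the error of the snapshot at every frequency.

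\medskip\noindent\textbf{Polynomial filters:}
Fix $\tau\in(0,1]$ and an integer $S\ge1$. With $w:=\lceil\sqrt{3+9/\tau}\,\rceil$ and $r:=5S$, define polynomials $q$ and $\eta$ by
\[
q(\sin^2\vartheta):=1-\Big(\frac{\sin w\vartheta}{w\sin\vartheta}\Big)^2,
\qquad
\eta:=\sum_{a>r/2}\binom ra q^a(1-q)^{r-a}.
\]
Here $1-q$ is the Fej\'er kernel, of degree $w-1\le\sqrt{12/\tau}$, and $\eta$ is the usual majority amplification of $q$ (see, e.g., \cite{buhrman}).

\begin{lemma}\label{lem:filter}
We have $q(0)=\eta(0)=0$. For $\lambda\in[0,1]$, we have $0\le\eta\le1$ and
\begin{gather}
\frac{3\lambda}{\tau+3\lambda}\le q\le1,\qquad \eta^2\le2q,\qquad
\lambda(1-\eta)^2\le2\tau q, \label{eq:filter}\\
(1-\eta)^2\le4^{-S}(\tau/\lambda)^{2S}\qquad\text{if }\lambda\ge\tau. \label{eq:stop}
\end{gather}
\end{lemma}

\begin{proof}
The values at $0$ and the bound $q\le1$ are clear. We have $\csc^2t\ge t^{-2}+1/3$ for $t>0$. For $t<\pi$ this follows from the Laurent series, whose coefficients are positive, and for $t\ge\pi$ the right side is below one. Also $\csc^2\vartheta\le1+\vartheta^{-2}$ on $(0,\pi/2]$. So if $\lambda=\sin^2\vartheta>0$ and $q(\lambda)\ne1$, then
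\[
\frac1{1-q}=\lambda w^2\csc^2(w\vartheta)
\ge\lambda\Big(\frac1\lambda-1+\frac{w^2}3\Big)\ge1+\frac{3\lambda}\tau .
\]
This proves the lower bound on $q$. In particular, $q\ge\frac34\min\{\lambda/\tau,1\}$.

The number $\eta$ is the probability that a binomial variable with parameters $r,q$ exceeds $r/2$. Markov's inequality gives $\eta\le2q$ and $1-\eta\le2(1-q)$. The first bound implies $\eta^2\le2q$. For $\lambda\le\tau$ we have $\lambda\le\frac43\tau q$. For $\lambda\ge\tau$ we have $\lambda(1-\eta)^2\le2\lambda(1-q)\le\frac23\tau\le\tau q$. This proves \eqref{eq:filter}.

Finally, let $y:=\lambda/\tau\ge1$. Since $q\ge3/4$, each term $q^a(1-q)^{r-a}$ with $a\le r/2$ is at most $(q(1-q))^{r/2}$. Using $1+3y\ge4y^{3/4}$, we get
\[
(1-\eta)^2\le\big(4q(1-q)\big)^r\le\Big(\frac{12y}{(1+3y)^2}\Big)^r
\le\Big(\frac3{4\sqrt y}\Big)^{5S}\le4^{-S}y^{-2S}.\qedhere
\]
\end{proof}

\noindent\textbf{Filtered algorithm:}
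The method takes the communication budget $k$ and a real parameter $n>0$. The main case is $70\le n\le k$; the other cases are treated in the proof of Theorem~\ref{thm:upper}. Set $\tau:=n^2/k^2$, choose $S\ge1$ with $n/70<2^S\le n/35$, and put $Q:=q(\tL)$ and $H:=\eta(\tL)$.

\begin{tcolorbox}[colback=white,colframe=black,sharp corners]
For each stage $j=1,\ldots,S$:
\begin{enumerate}
\item Compute $U=H\nabla F(X^{j-1})$. Set $Z^0=Y^1=X^0$ and $\theta_1=1$.
\item For $t=1,\ldots,2^j$, compute
\begin{gather*}
Z^t=Y^t-\frac1{20}\Big(\frac{\nabla F(Y^t)-U}{L_f}+18QY^t+4^{-j}(Y^t-X^0)\Big),\\
\theta_{t+1}=\frac{1+\sqrt{1+4\theta_t^2}}2,\qquad
Y^{t+1}=Z^t+\frac{\theta_t-1}{\theta_{t+1}}(Z^t-Z^{t-1}).
\end{gather*}
\item Set $X^j=Z^{2^j}$.
\end{enumerate}
Output $\hat X=(I-H)X^S$.
\end{tcolorbox}

Every stage restarts from $X^0$, and only the correction $U$ is passed on. The next lemma shows that the error inherited through $U$ shrinks by a factor of eight.

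\begin{lemma}\label{lem:stage}
Let $L_f=1$. Let $Q,H$ be symmetric, with $H^2\preceq2Q$ and $QX_\star=0$. For $0<\omega\le\omega'$ and any $Y$, define
\begin{gather*}
\mathsf G:=Q+\omega I,\qquad b:=\|(I-H)g\|_{\mathsf G^{-1}}^2,\qquad
V(X):=D(X)+\tfrac18\|X-X_\star\|_{\mathsf G}^2,\\
\Phi(X):=F(X)-\langle H\nabla F(Y),X\rangle+9\|X\|_Q^2+\tfrac{\omega'}2\|X-X^0\|^2 .
\end{gather*}
Then, for every $X$,
\[
V(X)\le\Phi(X)-\Phi(X_\star)+\omega'R^2+2b+\tfrac18D(Y).
\]
\end{lemma}

\begin{proof}
With $W:=X-X_\star$,
\begin{align*}
\Phi(X)-\Phi(X_\star)={}&D(X)+9\|W\|_Q^2+\langle(I-H)g,W\rangle-\langle\nabla F(Y)-g,HW\rangle\\
&+\tfrac{\omega'}2\big(\|X-X^0\|^2-\|X_\star-X^0\|^2\big).
\end{align*}
Since $\|X-X^0\|^2\ge\frac12\|W\|^2-R^2$, the second line is at least $\frac\omega4\|W\|^2-\omega'R^2$. Young's inequality and \eqref{eq:bregman} give
\begin{align}
|\langle(I-H)g,W\rangle|&\le2b+\tfrac18\|W\|_{\mathsf G}^2,\label{eq:residual}\\
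|\langle\nabla F(Y)-g,HW\rangle|&\le2\sqrt{D(Y)}\,\|W\|_Q\le\tfrac18D(Y)+8\|W\|_Q^2.\nonumber
\end{align}
Substitute these bounds and use $\|W\|_Q^2+\frac\omega4\|W\|^2\ge\frac14\|W\|_{\mathsf G}^2$.
\end{proof}

For $n>k$ we use accelerated gradient sliding \cite{lanouyang}, in the following form. There is an absolute $C_1\ge1$ with this property. Let $\Phi=\Phi'+\Phi''$ have a minimizer $Z$, where the summands are convex with smoothness constants $L'\le L''$. From $k$ gradients of $\Phi'$ and at most $C_1k\sqrt{L''/L'}$ gradients of $\Phi''$, a linear recursion with predetermined coefficients finds $X$ with $\Phi(X)-\Phi(Z)\le C_1L'\|X^0-Z\|^2/k^2$.

\begin{theorem}\label{thm:upper}
For every integer $k\ge1$ and real $n>0$, there is a gossip method that depends only on $k,n,L_f$ and has the following properties. It uses at most $k$ communication steps. It uses at most $n$ gradient steps if $n\le k$, and at most $C_1n$ otherwise. On every instance, with
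\[
\Delta:=\frac{L_fR^2}{n^2}+\frac{n^2}{L_f}\,\Xi_g\Big(\frac{n^2}{k^2}\Big),
\]
its output satisfies
\[
|F(\hat X)-f_\star|+D(\hat X)\le C\Delta,\qquad
\|\hat X\|_{\tL}^2\le\frac{Cn^2\Delta}{L_fk^2}.
\]
\end{theorem}

\begin{proof}
Dividing $F$ by $L_f$, we may assume that $L_f=1$.

\emph{Case $70\le n\le k$.}
Run the filtered algorithm, and let $T:=2^S$. By Horner's rule, a multiplication by $H$ takes $5S$ multiplications by $Q$. In total there are at most $2T+5S(S+1)\le10T$ multiplications by $Q$. They take at most $10T\sqrt{12}\,k/n\le k$ communication steps. There are at most $2T+S\le n$ gradient steps.

Stage $j$ is Nesterov's method for the convex $20$-smooth function $\Phi$ of Lemma~\ref{lem:stage}, with $Y=X^{j-1}$, $\omega'=4^{-j}$ and $\omega=4^{-S}$. Its standard energy
\[
\theta_t^2\big(\Phi(Z^t)-\Phi(X_\star)\big)+10\,\|\theta_tZ^t-(\theta_t-1)Z^{t-1}-X_\star\|^2
\]
is at most $10R^2$ at $t=1$ and is nonincreasing \cite[Section~4]{beck}. With a constant stepsize, that argument uses only the descent inequality, so it does not require $X_\star$ to minimize $\Phi$. Since $\theta_t\ge t/2$, we get $\Phi(X^j)-\Phi(X_\star)\le40R^24^{-j}$. Lemma~\ref{lem:stage} now gives
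\[
V(X^j)\le41R^24^{-j}+2b+\tfrac18D(X^{j-1}).
\]
As $D(X^0)\le R^2/2$ and $D\le V$, induction yields $V(X^j)\le82R^24^{-j}+3b$ for $j\ge1$.

Next we bound $b=\int(1-\eta)^2(q+\omega)^{-1}d\nu_g$. For $\lambda<\tau$, we have $q+\omega\ge\frac34(1+k^2\lambda)/n^2$. For $\lambda\ge\tau$, we use $q\ge3/4$, \eqref{eq:stop}, and
\begin{equation}
\int_{[\tau,1]}(\tau/\lambda)^{2S}\,d\nu_g(\lambda)\le L_f^2R^2 .
\label{eq:high}
\end{equation}
In the present case, \eqref{eq:high} is the only use of the assumption $\|g\|\le L_fR$. We obtain $b\le\frac43n^2\Xi_g(\tau)+\frac43R^2/T^2$. Since $T>n/70$, the point $X:=X^S$ satisfies
\begin{equation}
b+V(X)\le C\Delta .
\label{eq:energy}
\end{equation}

Let $W:=X-X_\star$, so that $\hat X=X-HW$ and $\hat X-X_\star=(I-H)W$. By smoothness, \eqref{eq:bregman}, \eqref{eq:filter} and \eqref{eq:residual},
\begin{equation}
\begin{aligned}
D(\hat X)&\le D(X)+\|\nabla F(X)-g\|\,\|HW\|+\tfrac12\|HW\|^2\le2D(X)+2\|W\|_Q^2,\\
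|\langle g,\hat X-X_\star\rangle|&=|\langle(I-H)g,W\rangle|\le2b+V(X),\\
\|\hat X\|_{\tL}^2&=\|(I-H)W\|_{\tL}^2\le2\tau\|W\|_Q^2 .
\end{aligned}
\label{eq:output}
\end{equation}
The claims follow from \eqref{eq:energy}, because $\|W\|_Q^2\le8V(X)$ and $F(\hat X)-f_\star=D(\hat X)+\langle g,\hat X-X_\star\rangle$.

\emph{Case $n\ge70$ and $n>k$.}
Now $\tau:=n^2/k^2>1$. In Lemma~\ref{lem:stage}, take $Q=\tL/\tau$, $H=0$ and $\omega=\omega'=n^{-2}$. Then $\Phi$ does not depend on $Y$, so we may take $Y=X_\star$. Moreover $b=n^2\Xi_g(\tau)$. At the minimizer $Z$ of $\Phi$, the lemma gives $V(Z)\le2\Delta$, and hence $\|X^0-Z\|^2\le Cn^2\Delta$.

Apply gradient sliding with $\Phi'=9\|\cdot\|_Q^2$, $L'=18/\tau$ and $L''=18$. With $k$ communication steps and at most $C_1n$ gradient steps, it finds $X$ such that
\[
\Phi(X)-\Phi(X_\star)\le18C_1\|X^0-Z\|^2/n^2\le C\Delta .
\]
The lemma again gives \eqref{eq:energy}, and \eqref{eq:output} holds for $\hat X=X$.

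\emph{Case $n<70$.}
If $k\le3$, output $X^0$. Otherwise output $(I-q(\tL))X^0$, with $q$ built from $\tau=12/k^2$. In both cases $\|\hat X-X_\star\|\le R$, so $|F(\hat X)-f_\star|+D(\hat X)\le2R^2\le C\Delta$. Also $\|\hat X\|_{\tL}^2\le9R^2/k^2$, where for $k\ge4$ we use $\lambda(1-q)\le\tau/3$.
\end{proof}

The error estimates do not use the separability of $F$. They therefore apply to any smooth convex problem with constraints $AX=a$, $\|A\|\le1$, on taking $\tL=A^\top A$. Since $q$ and $\eta$ vanish at zero, the vectors $Q(X-X_\star)$ and $H(X-X_\star)$ can be computed from the residual $A^\top(AX-a)$.

\section{The Minimax Rate and Its Consequences}
\label{sec:rates}

The two bounds match for every profile and every pair of budgets.

\begin{theorem}\label{thm:main}
For every measure $\nu$ on $(0,1]$ of mass at most $L_f^2R^2$ and all $k,N\ge1$,
\[
\inf_{(k,N)\text{-algorithms}}\ \sup_{\mathcal P(\nu)}\ \E|F(\hat X)-f_\star|
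\ \asymp\ \frac{L_fR^2}{N^2}+\Psi_\nu(k).
\]
The same holds for $\E D(\hat X)$. One gossip method attains both upper bounds and also satisfies $\|\hat X\|_{\tL}^2\le CR^2/k^2$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. Let $\varepsilon$ denote the right side. Since $\varepsilon>\Psi_\nu(k)$, some $\tau_0$ satisfies $L_fR^2/(k^2\tau_0)\le\varepsilon$ and $\Xi_\nu(\tau_0)\le\varepsilon^2/R^2$. Apply Theorem~\ref{thm:upper} with $n:=C_1^{-1}\sqrt{L_fR^2/\varepsilon}$. Then $C_1n\le N$ and $n^2/k^2\le\tau_0$. Hence $\Xi_g(n^2/k^2)\le\varepsilon^2/R^2$ on $\mathcal P(\nu)$. This gives $\Delta\le C\varepsilon$ and $n^2\Delta\le2L_fR^2$.
\end{proof}

For a point mass $G^2$ at $\lambda_0$, the formula becomes
\begin{equation}
\Psi_\nu(k)=\min\Big\{\frac{L_fR^2}{\lambda_0k^2},\ \frac{RG}{\sqrt{1+\lambda_0k^2}}\Big\}.
\label{eq:point}
\end{equation}
This class contains every instance with spectral gap at least $\lambda_0$ and $\|g\|\le G$. So \eqref{eq:point} gives, for the aggregate gap, the better of the communication rates in \cite{li2024} and \cite{xu}. We next turn to classes with no gap.

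\begin{corollary}\label{cor:source}
For $s>0$, consider all instances with $g=\tL^s\Lambda$ for some $\|\Lambda\|\le L_fR$. The minimax aggregate and Bregman gaps over this class are
\[
\asymp L_fR^2\big(N^{-2}+k^{-\gamma}\big),\qquad
\gamma:=\begin{cases}2s,&s\le1/2,\\ 4s/(2s+1),&s\ge1/2.\end{cases}
\]
They are attained with $n=\min\{N,k^{\gamma/2}\}$, together with $\|\hat X\|_{\tL}^2\le CR^2/k^2$.
\end{corollary}

\begin{proof}
The hypothesis is equivalent to $\int\lambda^{-2s}d\nu_g\le L_f^2R^2$. For $\lambda<\tau$, the ratio $\lambda^{2s}/(1+k^2\lambda)$ is at most $k^{-4s}$ if $s\le1/2$, and at most $\tau^{2s-1}/k^2$ if $s\ge1/2$. So $\Delta/(L_fR^2)$ is at most $n^{-2}+n^2k^{-4s}$ or $n^{-2}+(n/k)^{4s}$, respectively. For the stated $n\le k$, both are at most $2n^{-2}$, and Theorem~\ref{thm:upper} gives the upper bounds.

For the lower bound, let $\nu$ be the point mass $L_f^2R^2\lambda_0^{2s}$ at $\lambda_0$. Here $\lambda_0:=k^{-2}$ if $s<1/2$, and $\lambda_0:=k^{-2/(2s+1)}$ otherwise. Then $\mathcal P(\nu)$ is contained in the class, and \eqref{eq:point} gives $\Psi_\nu(k)\ge L_fR^2k^{-\gamma}/\sqrt2$. Apply Theorem~\ref{thm:lower}.
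\end{proof}

The case $s=1$, $L_f=1$ is exactly the hypothesis of \eqref{eq:flow}. With $k$ gradients and $k$ communication rounds, and with no knowledge of $R$, $m$ or the spectral gap, the agents can guarantee
\[
|F(\hat X)-f_\star|\le\frac{CR^2}{k^{4/3}},\qquad \|\hat X\|_{\tL}^2\le\frac{CR^2}{k^2}.
\]
No algorithm improves the exponent $4/3$, however many gradients it evaluates. To keep the accuracy $R^2/N^2$ with $N$ gradients on all networks, $\Theta(\sqrt N)$ rounds per gradient are necessary and sufficient. The method of \cite{cb} uses up to $m-1$.

Power-law profiles also arise without any spatial regularity of the costs. Suppose that the costs are assigned to the nodes of a $p$-dimensional torus with equal sides and edge weights $1/(4p)$ by a uniformly random permutation. By symmetry, $\E\nu_g$ gives mass $\|g\|^2/(m-1)$ to each nonzero eigenvalue of $\cL$, counted with multiplicity. Counting eigenvalues gives $\E\nu_g((0,\lambda])=\mathcal O_p(\|g\|^2\lambda^{p/2})$. For $p\ge3$, Theorem~\ref{thm:upper} with $n=k^{p/(p+2)}$ then gives an expected gap of $\mathcal O_p(L_fR^2k^{-2p/(p+2)})$, for every size of the torus.

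Full acceleration requires a gap in the profile, though not in the graph.

\begin{corollary}\label{cor:gap}
Fix $\nu$ and let $N=k$. The minimax aggregate gap over $\mathcal P(\nu)$ is $\mathcal O(k^{-2})$ if and only if $\nu((0,\lambda_0))=0$ for some $\lambda_0>0$.
\end{corollary}

\begin{proof}
For sufficiency, take $\tau=\lambda_0$. Conversely, suppose that $\Psi_\nu(k)<A/k^2$ for all $k$. Any $\tau$ that witnesses this inequality is at least $\lambda_0:=L_fR^2/A$. Hence $\nu((0,\lambda_0))/(1+k^2)\le A^2/(R^2k^4)$. Let $k\to\infty$.
\end{proof}

Under strong convexity, the same constructions bound the distance to the minimizer.

\begin{corollary}\label{cor:strong}
Let $s\ge1/2$ and let every $f_i$ be $\mu$-strongly convex. Replace the assumption $\|g\|\le L_fR$ by $g=\tL^s\Lambda$ with $\|\Lambda\|\le B$. For $0<\delta\le\frac1{12}\min\{R,B/\sqrt{L_f\mu}\}$, put
\[
k_s:=\sqrt{\frac{L_f}\mu}\,\Big(\frac B{\delta\sqrt{L_f\mu}}\Big)^{1/(2s)},
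\qquad N_0:=\sqrt{\frac{L_f}\mu}\,\log\frac R\delta .
\]
A gossip method reaches $\|\hat X-X_\star\|\le\delta$ with $\mathcal O_s(k_s+N_0)$ communication steps and $\mathcal O_s(N_0)$ gradient steps. Conversely, if $L_f/\mu\ge C$ and $k\le ck_s$, every $(k,N)$-algorithm misses this accuracy with probability at least $1/2$ on some instance.
\end{corollary}

\begin{proof}
Let $n\ge70$ be a large multiple of $\sqrt{L_f/\mu}$, with the multiple depending only on $s$, so that $S\ge s$. From a point within distance $\bar R$ of $X_\star$, run the filtered algorithm with
\[
k:=\big\lceil n\max\{1,(Bn/(L_f\bar R))^{1/(2s)}\}\big\rceil .
\]
Then $B^2\tau^{2s}\le L_f^2\bar R^2/n^2$. This implies \eqref{eq:high} with $\bar R$ in place of $R$. Since $n^2\Xi_g(\tau)\le B^2\tau^{2s}$, it also gives $\Delta\le2L_f\bar R^2/n^2$. The first case in the proof of Theorem~\ref{thm:upper} therefore yields
\[
\tfrac\mu2\|\hat X-X_\star\|^2\le D(\hat X)\le CL_f\bar R^2/n^2\le\mu\bar R^2/8 .
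\]
So each run halves the distance bound. Sum the costs over $\bar R=R,R/2,\ldots$ while $\bar R>\delta$. The terms involving $B$ form a geometric series, which gives the upper bound.

For the converse, let $j\ge1$ be the largest integer with $\lambda_j^s\ge12\delta\sqrt{L_f\mu}/B$. Then $k\sqrt{\lambda_j}\le24c\sqrt{L_f/\mu}$. On the ring of $2^{j+1}$ agents, take version $F^0$ of one block of scale $j$, with $R':=12\delta$ and $L':=128\beta\mu M^2$. Add $\frac\mu2\|\cdot\|^2$ to every cost. By \eqref{eq:length}, $L'+\mu\le L_f$ if $c$ is small and $L_f/\mu$ is large.

The new minimizer satisfies $F^0(X_\star)+\frac\mu2\|X_\star\|^2\le\frac\mu2R'^2$, so $\|X_\star\|\le R'\le R$. The vector $g$ is $\nabla F^0(X_\star)$ with its mean removed. Since $F^0\ge0$, we get $\|g\|^2\le2L'F^0(X_\star)\le L_f\mu R'^2$. Also $g$ has period $2^j$, so $g=\tL^s\Lambda$ with $\|\Lambda\|\le\lambda_j^{-s}\|g\|\le B$. Thus the instance is admissible.

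Suppose that the rescaled minimizer had $z_a\le1/4$ for some $0<a<M$. By Jensen's inequality, its first $a$ links would sum to at least $a\psi(3/(4a))\ge1/(32M)$. This would give $F^0(X_\star)\ge L'R'^2/(128\beta M^2)=\mu R'^2$, a contradiction. So all these coordinates exceed $1/4$.

The added quadratic is known to the agents, so Lemma~\ref{lem:hidden}(ii) still applies. With probability at least $1/2$, every rescaled output is at squared distance at least $M/128$ from the rescaled minimizer. Then $\|\hat X-X_\star\|^2\ge R'^2/128>\delta^2$. Fixing a suitable frame completes the proof.
\end{proof}

\section{Conclusion}

We determined the minimax aggregate gap of smooth convex distributed optimization, up to absolute constants, in terms of the two budgets and the spectral distribution of the heterogeneity. Of the two network-independent guarantees in \eqref{eq:flow}, the consensus rate carries over to discrete time, while the objective exponent drops from $2$ to exactly $4/3$. The lower bounds are worst cases over networks and use high-dimensional costs, so a particular graph or a fixed dimension may allow faster rates. The best parameter $n$ depends on the profile, and we leave open whether the agents can choose it from local information alone.

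\end{document}
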